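# THE PRECISION THRESHOLD FOR STABLE SOLUTION OF SYMMETRIC NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider equations $F(x)=0$ on $\mathbb R^n$ whose Jacobian is everywhere symmetric, possibly indefinite, has singular values in $[m,M]$, and has Lipschitz constant $L\le\infty$. Values of $F$ are available with arbitrary errors of norm at most $\delta$. We prove that a residual $O(\delta)$ can be guaranteed at a cost independent of $n$ if and only if $\Lambda=\min\{M/m,\,1+L\delta/m^2\}$ is bounded. A derivative-free method reaches the residual $O(\Lambda\delta)$ at such a cost. Conversely, if $M/m\ge CA^2$, $L\delta/m^2\ge CA^3$ and $n\ge CA^4$, where $A\ge1$ and $C$ is an absolute constant, then every randomized method needs $\exp(\Omega(n/A^4))$ evaluations in the worst case to reach the residual $A\delta$. Hence no efficient method can remove the squared condition number from the required precision.

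## 1. Introduction

We study the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has a symmetric Jacobian $J(x)$. Such systems describe critical points of any index, and KKT systems are an example.

Li and Fukushima [7] gave a globally convergent BFGS method for (1), whose matrices approximate $J^2$. Zhou [12] objected that this squares the condition number and may make the computation unstable. He proposed a globally convergent BFGS method whose update is modelled on $J$ instead. Both analyses assume exact values of $F$, so they do not decide the question behind the objection. *Does the squared condition number limit only particular methods, or does it limit the stable solution of (1) by any efficient method?*

We answer this question in the following setting.

**Assumption 1.1**

(a) $F$ is continuously differentiable. For every $x\in\mathbb R^n$, the matrix $J(x)$ is symmetric and its singular values lie in $[m,M]$, where $m>0$.

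(b) $J$ is Lipschitz continuous with constant $L\in[0,\infty]$. The value $L=\infty$ imposes no restriction.

(c) A method knows $m,M,L$ and $\delta>0$. It has access to $F$ only through values of a map $\tilde F$ with $\|\tilde F(x)-F(x)\|\le\delta$ for all $x$. All other operations are exact.

Part (a) is the hypothesis of [7, 12], imposed on the whole space. Put
$$\kappa=M/m,\qquad \Lambda=\min\{\kappa,\ 1+L\delta/m^2\}. \tag{2}$$

A point with $\|F(x)\|\le A\delta$ solves exactly an equation within $A\delta$ of (1). Backward stability asks for such a point with $A$ a constant. Exhaustive search over a fine grid achieves $A=3$, so the issue is cost. If $J$ is positive definite, the iteration $x\mapsto x-\tilde F(x)/M$ achieves $A=4$ cheaply, for all $\kappa$ and $L$. Indeed, each step lowers the potential of $F$ by at least $(\|F(x)\|^2-\delta^2)/(2M)$.

The indefinite case is different. We prove two results, with absolute constants $c,C>0$.

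- A derivative-free method reaches $\|F(x)\|\le C\Lambda\delta$ from any $x_0$, using $O(\kappa^2\ln(2\kappa)\ln(2+\|F(x_0)\|/\delta))$ evaluations (Theorem 2.3).
- If $A\ge1$, $\kappa\ge CA^2$, $L\delta/m^2\ge CA^3$ and $n\ge CA^4$, then no randomized method can guarantee $\|F(x)\|\le A\delta$ with $\exp(cn/A^4)$ evaluations (Theorem 3.6).

Thus backward stability at a dimension-free cost is possible exactly when $\Lambda$ is bounded. To interpret this, suppose that $L=M/\varrho$ for a length scale $\varrho$, and that the errors have relative size $\mathrm u$ on this scale, so that $\delta=\mathrm uM\varrho$. Then
$$L\delta/m^2=\mathrm u\,\kappa^2 .$$
For large $\kappa$, the condition $\mathrm u\kappa^2=O(1)$ is therefore both necessary and sufficient. Neither linear systems ($L=0$) nor positive definite systems need it.

The classical error analyses of Newton and quasi-Newton methods [5, 10, 11] are local and give sufficient conditions for a limiting accuracy. The closest global result is due to Su, Zhang and Zhao [9]. With exact evaluations and under Assumption 1.1(a), they reach a residual $\epsilon$ in $O(\kappa^2\ln(\|F(x_0)\|/\epsilon))$ evaluations, using a pair of Moreau envelopes. Our merit function is a variant of theirs. They also prove an exponential lower bound when queries are confined to a ball. In our lower bound queries are unrestricted, and the instances are easy to solve when $\delta=0$.

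The lower bound borrows several ideas. Hidden paths come from Hirsch, Papadimitriou and Vavasis [6], and their use in the Euclidean norm from Rubinstein [8]. Combining a term linear in a multiplier with a quadratic penalty whose coefficient takes both signs comes from Bernasconi and Castiglioni [3]. An exponential query bound for min-max problems on a cube is proved in [4]. We need accuracy and smoothness constants that are independent of the dimension, and we give a complete construction.

Section 2 describes and analyzes the method. Section 3 proves the lower bound and derives its consequences. All norms are Euclidean norms or the induced operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Algorithm and global convergence

By symmetry, $F=\nabla f$ for some function $f$. By the Hadamard–Lévy theorem (see [9, Lemma 2.1]), Assumption 1.1(a) implies
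$$\|F(x)-F(y)\|\ge m\|x-y\|\qquad\text{for all }x,y. \tag{3}$$

We first explain the construction. Let $W(y,u)=\frac12\big(f(y+u)-f(y-u)\big)$. Its partial gradients are
$$D(y,u)=\nabla_yW=\tfrac12\big(F(y+u)-F(y-u)\big),\qquad S(y,u)=\nabla_uW=\tfrac12\big(F(y+u)+F(y-u)\big).$$
Inequality (3) gives $\|D(y,u)\|\ge m\|u\|$. With $J_\pm=J(y\pm u)$, both diagonal blocks of $\nabla^2W$ equal $(J_+-J_-)/2$, and $\|\nabla^2W\|\le M$.

Given a tolerance $\theta\ge\delta$, set
$$\ell=\frac{30\theta}{m},\quad \sigma=2\min\{M,\max\{m,L\ell\}\},\quad \eta=\frac{5\theta}{\sigma},\quad h=\frac{\sigma}{18M^2},\quad t=\Big\lceil\frac{4}{h\sigma}\ln\frac{360\sigma}{m}\Big\rceil. \tag{4}$$
On the set $Z=\{(y,u):\|u\|\le\ell\}$, the diagonal blocks of $\nabla^2W$ have norm at most $\min\{M,L\ell\}\le\sigma/2$. Therefore
$$W(y,u)+\tfrac\sigma2\|y-x\|^2-\tfrac\sigma2\|u\|^2$$
is strongly convex in $y$ and strongly concave in $u$ on $Z$. Denote its saddle point by $z^*=(y^*,u^*)$. The associated operator
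$$T_x(y,u)=\big(D(y,u)+\sigma(y-x),\ \sigma u-S(y,u)\big)$$
is strongly monotone on $Z$ with modulus $\sigma/2$, and it is Lipschitz continuous with constant $\sigma+M\le3M$. Replacing $F$ by $\tilde F$ gives $\tilde T_x$. This costs two evaluations and satisfies $\|\tilde T_x-T_x\|\le\delta$.

The method takes inexact proximal steps on the merit function $\Psi$, whose Moreau envelope we call $\psi$:
$$\Psi(y)=\max_{\|u\|\le\ell}\Big(W(y,u)-\tfrac\sigma2\|u\|^2\Big),\qquad \psi(x)=\min_y\Big(\Psi(y)+\tfrac\sigma2\|y-x\|^2\Big).$$
The minimum is attained at $y^*$. Since $W(x,0)=0$ and $W(x,u)\le\|F(x)\|\|u\|+\frac\sigma4\|u\|^2$ on $Z$, we have
$$0\le\psi(x)\le\Psi(x)\le\|F(x)\|^2/\sigma. \tag{5}$$

Two features protect the residual. The penalty $\sigma$ may be far smaller than $M$. Also, the inner iterates are averaged, which prevents their errors from being multiplied by $M$. Let $\Pi$ be the projection onto $Z$.

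**Algorithm 2.1**

**Step 1.** Choose $x_0$ and set $x:=x_0$. Let $\theta$ be the smallest of $\delta,2\delta,4\delta,\dots$ that is at least $\|\tilde F(x_0)\|+\delta$.

**Step 2.** Compute the parameters (4).

**Step 3.** Starting from $z_0=(x,0)$, compute
$$z_{j+1}=(y_{j+1},u_{j+1})=\Pi\big(z_j-h\tilde T_x(z_j)\big),\qquad j=0,\dots,2t-1.$$
Put $\bar y=\frac1t\sum_{j=t}^{2t-1}y_j$.

**Step 4.** If $\|\bar y-x\|>3\eta$, set $x:=\bar y$ and return to Step 3. Otherwise set $x:=\bar y$ and go to Step 5.

**Step 5.** If $\theta=\delta$, output $x$ and stop. Otherwise set $\theta:=\theta/2$ and return to Step 2.

We call the iterations with one value of $\theta$ a *stage*. Assumption 1.1 is in force throughout this section.

**Lemma 2.1.** *If $\psi(x)\le64\sigma\ell^2$, then $\|z_j-z^*\|\le\eta$ for $t\le j\le2t$.*

*Proof.* Since $\Psi\ge0$, we have $\|y^*-x\|^2\le2\psi(x)/\sigma\le128\ell^2$. Hence $\|z_0-z^*\|\le12\ell$. The map $\Pi(I-hT_x)$ fixes $z^*$, and its Lipschitz constant on $Z$ is at most
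$$(1-h\sigma+9M^2h^2)^{1/2}\le1-h\sigma/4.$$
Each step has an error of at most $h\theta$. Consequently,
$$\|z_j-z^*\|\le12\ell\,e^{-jh\sigma/4}+4\theta/\sigma.$$
For $j\ge t$ the first term is at most $\theta/\sigma$. □

**Lemma 2.2.** *A stage that starts with $\|F(x)\|\le8\sigma\ell$ uses $O(\kappa^2\ln(2\kappa))$ evaluations and ends with $\|F(x)\|\le2\sigma\ell$.*

*Proof.* By (5), the stage starts with $\psi(x)\le64\sigma\ell^2$. While this bound holds, Lemma 2.1 gives $\|\bar y-y^*\|\le\eta$. If Step 4 returns to Step 3, then $\|y^*-x\|\ge2\eta$, and so
$$\psi(\bar y)\le\Psi(y^*)+\tfrac\sigma2\eta^2=\psi(x)-\tfrac\sigma2\|y^*-x\|^2+\tfrac\sigma2\eta^2\le\psi(x)-\tfrac32\sigma\eta^2.$$
Thus the bound on $\psi$ persists, and Step 3 is executed $O(\ell^2/\eta^2)=O(\sigma^2/m^2)$ times. Each execution uses $4t=O(M^2\sigma^{-2}\ln(2\kappa))$ evaluations. This proves the first assertion.

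In the last execution, $\|y^*-x\|\le4\eta$. The optimality condition in $y$ gives
$$m\|u^*\|\le\|D(y^*,u^*)\|=\sigma\|y^*-x\|\le20\theta.$$
Hence $\|u^*\|\le2\ell/3$. Since $\eta\le\ell/12$, the points $z_t,\dots,z_{2t}$ lie in the interior of $Z$, so the projection is inactive when they are computed. Summing the updates of $u_j$ and using $h\sigma t\ge10$, we obtain
$$\Big\|\frac1t\sum_{j=t}^{2t-1}S(y_j,u_j)\Big\|\le\sigma\ell+\frac{\|u_{2t}-u_t\|}{ht}+\theta\le\sigma\ell+2\theta.$$
Moreover, $\|S(y_j,u_j)-F(y_j)\|\le\sigma\ell/2$. Since $\|y_j-\bar y\|\le2\eta\le\ell$, we also have
$$\|F(y_j)-F(\bar y)-J(\bar y)(y_j-\bar y)\|\le\min\{2M,L\ell\}\cdot2\eta\le10\theta.$$
The linear terms cancel on averaging over $j$. Therefore $\|F(\bar y)\|\le\frac32\sigma\ell+12\theta\le2\sigma\ell$, because $\sigma\ell\ge60\theta$. □

**Theorem 2.3.** *Under Assumption 1.1, Algorithm 2.1 stops after*
$$O\big(\kappa^2\ln(2\kappa)\,\ln(2+\|F(x_0)\|/\delta)\big)$$
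*evaluations. Its output satisfies*
$$\|F(x)\|\le120\min\big\{\kappa,\ \max\{1,30L\delta/m^2\}\big\}\,\delta\le3600\,\Lambda\delta. \tag{6}$$

*Proof.* The first stage starts with $\|F(x_0)\|\le\theta\le8\sigma\ell$. Halving $\theta$ divides $\sigma\ell$ by at most $4$, so Lemma 2.2 applies to every stage. There are $O(\ln(2+\|F(x_0)\|/\delta))$ stages. In the last one $\theta=\delta$, and $2\sigma\ell$ equals the first bound in (6). □

## 3. A lower bound for all methods

The proof has two parts. First we construct a smooth bounded perturbation of a quadratic saddle whose approximate critical points are exponentially hard to find. Then we realize it as a slice of a function with a uniformly nonsingular Hessian. The extra variables are scaled so that the errors in $\tilde F$ conceal their effect. The auxiliary notation of Section 2 is not used here.

We call a smooth map *tame* if it is bounded by an absolute constant and each of its derivatives is bounded by a constant depending only on the order. In particular, these bounds do not depend on the dimension. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. We use the standard estimate [2]
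$$\Pr\big(\langle v,w\rangle\ge s\big)\le e^{-ks^2/2},\qquad s\ge0, \tag{7}$$
for $v$ uniform on the unit sphere of $\mathbb R^k$ and a fixed $w$ with $\|w\|\le1$.

**A long curve.** Let $\beta(t)=\beta_0\exp(-1/(4-t^2))$ for $|t|<2$, and $\beta(t)=0$ otherwise. Choose $\beta_0>0$ so that $16\sup\beta\cdot\sup|\beta'|\le1/2$. Fix a smooth nondecreasing function $h$ that equals $t$ for $t\le5$ and is constant for $t\ge6$.

Let $e\in\mathbb R^d$ be a unit vector and let $N\ge8$. Call unit vectors $v_1,\dots,v_N\in e^\perp$ *admissible* if
$$|\langle v_i,v_j\rangle|\le\frac{\beta(1)}{20\beta(0)}\qquad(i\ne j).$$
For such vectors define
$$\gamma(t)=h(t)e+\sum_{j=1}^N\beta(t-j-2)v_j,\qquad t\le N+1.$$
Only indices with $t-4<j<t$ contribute. Thus $\gamma(t)=te$ for $t\le1$, the derivative $\gamma'$ is tame, and $\gamma$ is bounded for $t\ge-3$.

**Lemma 3.1.** *For all $s,t\le N+1$ we have $\|\gamma(s)-\gamma(t)\|\ge c\min\{1,|s-t|\}$. Moreover,*
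$$\langle\gamma,\gamma'\rangle\ge\tfrac12\ \ \text{on }[1,5],\qquad \operatorname{dist}\big(\gamma(t),\mathbb R\gamma'(t)\big)\ge c\ \ \text{for }t\ge4. \tag{8}$$

*Proof.* The first inequality in (8) follows from the choice of $\beta_0$. If $s<t$ and $s\le4$, then $h(t)-h(s)\ge\min\{1,t-s\}$.

For parameters at least $4$, project onto $e^\perp$. The Gram matrix of any eight admissible vectors has eigenvalues in $[1/2,3/2]$. It therefore suffices to prove the two distance estimates for the coefficient curve $p(t)=(\beta(t-j-2))_{j\in\mathbb Z}$ in $\ell^2$.

Each $p(t)$ has two consecutive positive entries. Since $(\ln\beta)''<0$, their ratio has a nonzero derivative as long as both are positive. Hence $p$ is injective, and $p(t),p'(t)$ are linearly independent. Increasing $t$ by $1$ only shifts $p(t)$, so compactness gives uniform constants when $|s-t|\le4$. When $|s-t|\ge4$, the supports of $p(s)$ and $p(t)$ are disjoint. □

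For a small absolute constant $r>0$, consider the tube
$$\mathcal T=\{\gamma(t)+\nu:\ t<N+1,\ \nu\perp\gamma'(t),\ \|\nu\|<7r\}.$$
The representation of a point $x\in\mathcal T$ is unique. Indeed, by Lemma 3.1, two possible parameters differ by at most $Cr$, and $\|x-\gamma(\cdot)\|^2$ is strictly convex between them. By the implicit function theorem, $\mathcal T$ is open, the functions $t(x),\nu(x)$ are smooth, and
$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle\nu,\gamma''\rangle},\qquad \nabla\tfrac12\|\nu\|^2=\nu. \tag{9}$$
Repeated differentiation shows that $\nabla t$ and $\nu$ are tame. Let $R$ be an absolute constant bounding $\|x\|$ on the part of $\mathcal T$ where $t\ge-3$. The *end zone* is
$$E=\{x\in\mathcal T:\ t(x)\ge N-1\}.$$

Fix smooth cutoffs with values in $[0,1]$ as follows.

- $\lambda=1$ on $[0,4r]$, and $\lambda=0$ on $[5r,\infty)$.
- $a_0=1$ on $[0,r]\cup[4r,5r]$, and $a_0=0$ on $[2r,3r]\cup[6r,\infty)$.
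- $\omega(t)=\chi(-1-t)\,\chi(t-N+2)$, which equals $1$ on $[-2,N-1]$ and vanishes outside $[-3,N]$.

On $\mathcal T$ put
$$P(x)=\tfrac12\|x\|^2-\lambda(\|\nu\|)\,\omega(t)\,\langle\gamma(t),\nu\rangle,\qquad a(x)=a_0(\|\nu\|)\,\omega(t).$$
Outside $\mathcal T$ put $P=\frac12\|x\|^2$ and $a=0$. Then $P-\frac12\|x\|^2$ and $a$ are tame and have compact support in $\mathcal T$.

We also need a phase function on a neighborhood of the support of $a$. Let $\Theta=\Theta_-(t)$ where $\|\nu\|<5r/2$, and $\Theta=\Theta_+(t)$ where $\|\nu\|>5r/2$. Here $\Theta_\pm$ are fixed smooth functions such that

- $\Theta_-'\le0$, with $\Theta_-'=0$ for $t\le-2$ and $\Theta_-'=-1$ for $t\ge-1$;
- $\Theta_+'\ge0$, with $\Theta_+'=0$ for $t\le4$ and $\Theta_+'=1$ for $t\ge5$.

Terms involving $\Theta$ are read as zero where $a=0$.

**Lemma 3.2.** *If $r$ is small enough, there are absolute constants $c_0\in(0,1]$ and $C_0>0$ with the following property. Let $x\notin E$. Let $\alpha$ be any real number such that $\alpha=0$ if $a(x)=0$, and $\alpha\ge C_0$ if $a(x)=1$. Then*
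$$\|\nabla P(x)+\alpha\nabla\Theta(x)\|\ge c_0.$$

*Proof.* Outside $\mathcal T$ the vector equals $x$, and $\|x\|\ge7r$. Inside $\mathcal T$, split it into components tangential and normal to $\gamma$. By (9), $\nabla\Theta$ is tangential. Let $\tau=\gamma'/\|\gamma'\|$.

For $t\le1$ we have $\nabla P=x$. In general,
$$\nabla\langle\gamma,\nu\rangle=\gamma-\langle\gamma,\gamma'\rangle\nabla t.$$
For $-2\le t<N-1$, this identity and (9) give $\langle\nabla P,\tau\rangle=\langle\gamma,\tau\rangle+O(r)$. They also show that the normal component of $\nabla P$ is $\nu$ when $\|\nu\|\le4r$. We distinguish five cases.

(i) $\|\nu\|\le r$. If $t\le-1$, the tangential component is $t+\alpha\Theta_-'\le-1$, because $a=1$ wherever $\Theta_-'\neq0$. If $t\ge-1$, it is at most $C-cC_0\le-1$ for $C_0$ large.

(ii) $\|\nu\|\ge r$, and either $t\le1$ or $\|\nu\|\le4r$. The normal component is $\nu$, whose norm is at least $r$.

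(iii) $\|\nu\|\ge4r$ and $1\le t\le4$. Here $\Theta_+'=0$, and by (8) the tangential component is at least $c-Cr$.

(iv) $\|\nu\|\ge5r$ and $t\ge4$. Here $\nabla P=x$, and by (8) the normal component has norm at least $c-7r$.

(v) $4r\le\|\nu\|\le5r$ and $t\ge4$. Here $a=1$. The tangential component is at least $c-Cr$ if $t\le5$, and at least $cC_0-C$ if $t\ge5$.

It remains to choose $r$ small and then $C_0$ large. □

We fix such an $r$ with $7r\le\beta(1)/4$. Define
$$G=\nabla P+C_0\,a\nabla\Theta,\qquad H(x)=G(x)-x.$$
Then $H$ is tame, $H(x)=0$ for $\|x\|\ge R$, and $\|G\|\ge c_0$ outside $E$.

**A hard function.** The field $G$ is not a gradient. The next lemma supplies a bounded potential that imitates its non-gradient part. This potential is periodic in a parameter, yet its derivative in that parameter has a positive bias at all approximate critical points away from $E$.

**Lemma 3.3.** *Let $c_1=c_0^2/16$. There are an absolute constant $\eta\in(0,1]$ and a tame function $b(\zeta,\theta)$ of $\zeta=(x,u)\in\mathbb R^{2d}$ and $\theta\in\mathbb R$, with period $4$ in $\theta$, that have the following property. If $x\notin E$ and*
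$$\big\|\nabla_\zeta\big(\langle u,x\rangle+b(\zeta,\theta)\big)\big\|\le\eta, \tag{10}$$
*then $\partial_\theta b\ge-c_1$. If moreover $\theta\in[-1,1]$ modulo $4$, then $\partial_\theta b\ge2c_1$.*

*Proof.* Let $\mu_0\ge2$ be a constant to be chosen. We define smooth functions $s(\theta)$ and $\mu(\theta)$ of period $4$. On $[-1,1]$, let $s=1$ and $\mu=\theta$. Divide $[1,3]$ into five equal intervals. On these intervals, in order and with the other function held constant,

- $\mu$ rises to $\mu_0$;
- $s$ falls to $0$;
- $\mu$ falls to $-\mu_0$;
- $s$ rises to $1$;
- $\mu$ rises to $-1$.

The function $s$ is chosen independently of $\mu_0$. Put
$$b=s(\theta)\,\chi(\|u\|)\,\langle u,H(x)\rangle+\tfrac12\mu(\theta)\,\|u\|^2\,\chi(\|u\|/2)\,\chi(\|x\|/R').$$

Assume (10). The $u$-gradient in (10) differs from $x$ by at most $C\mu_0$, uniformly in $R'$. With $R'=C\mu_0+2$ we therefore have $\|x\|<R'$. The $x$-gradient is then
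$$u+s\,\chi(\|u\|)\,H'(x)^Tu. \tag{11}$$
For $\|u\|\ge2$ this equals $u$, which contradicts (10). Hence $\|u\|<2$, and
$$\partial_\theta b=s'\chi(\|u\|)\langle u,H(x)\rangle+\tfrac12\mu'\|u\|^2.$$

Suppose that $s'\ne0$. Then $\mu'=0$ and $|\mu|=\mu_0$. If $\|x\|\ge R$, then $\partial_\theta b=0$. Otherwise the $u$-gradient gives $\mu_0\|u\|\le C$, so $|\partial_\theta b|\le C/\mu_0$. We fix $\mu_0$ so that this is at most $c_1$.

Suppose that $\mu'<0$. Then $s=s'=0$, and (11) gives $\|u\|\le\eta$. We fix $\eta\le c_0/2$ so that $\frac12\sup|\mu'|\,\eta^2\le c_1$.

In all remaining cases $\partial_\theta b=\frac12\mu'\|u\|^2\ge0$. Finally, let $\theta\in[-1,1]$. If $\|u\|<1$, the $u$-gradient is $G(x)+\theta u$, so $\|u\|\ge c_0-\eta$. In either case $\|u\|\ge c_0/2$, and $\partial_\theta b\ge c_0^2/8=2c_1$. □

**Lemma 3.4.** *There are absolute constants $\eta_0\in(0,1]$, $c$ and $C$ with the following property. For $d\ge C$ and $Q\le e^{cd}$, there are a symmetric orthogonal matrix $\Sigma$ of order $5d$, with eigenspaces of dimensions $3d$ and $2d$, and a random tame function $V$ on $\mathbb R^{5d}$, such that the following holds.*

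*Suppose that a deterministic method evaluates $(V,\nabla V)$ at $Q$ adaptively chosen points and outputs one further point. With probability at least $19/20$, all these points satisfy*
$$\|\Sigma\xi+\nabla V(\xi)\|\ge\eta_0. \tag{12}$$

*Proof.* For admissible $v_1,\dots,v_N$ and $\zeta_i=(x_i,u_i)$, define
$$\phi(x,\zeta_1,\zeta_2)=K_1P(x)+\sum_{i=1}^2\Big(\langle u_i,x_i\rangle+a(x)\,b\big(\zeta_i,K_2\Theta(x)+2i\big)\Big),$$
where $K_2=C_0K_1/c_1$. We claim that, for a large absolute constant $K_1\ge1$,
$$x,x_1,x_2\notin E\quad\Longrightarrow\quad\|\nabla\phi\|\ge\eta. \tag{13}$$

We may assume that both $\zeta_i$-gradients have norm at most $\eta$. We have
$$\nabla_x\phi=K_1(\nabla P+\alpha\nabla\Theta)+\Big(\sum_ib\Big)\nabla a,\qquad \alpha=\frac{C_0}{c_1}\,a(x)\sum_i\partial_\theta b.$$
If $a(x)=0$, then $\alpha=0$. If $a(x)=1$, Lemma 3.3 applies to both terms of the sum. The two phases differ by $2$, so one of them lies in $[-1,1]$ modulo $4$. Hence $\alpha\ge C_0$. Lemma 3.2 now gives $\|\nabla_x\phi\|\ge K_1c_0-C$, where $C$ does not depend on $K_1$. This proves (13).

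In the variables $\xi=(\sqrt{K_1}\,x,\zeta_1,\zeta_2)$, we have $\phi=\frac12\langle\xi,\Sigma\xi\rangle+V(\xi)$ with $V$ tame. Here $\Sigma$ fixes the first block and interchanges $x_i$ and $u_i$. Under the condition in (13), inequality (12) holds with $\eta_0=\eta/\sqrt{K_1}$.

Now take $N=4Q+8$, and draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere of $e^\perp$. For $8\le k\le N$, let $V_k$ be the function built from $v_1,\dots,v_k$. Set $V_k=0$ if these vectors are not admissible, and put $V=V_N$.

Suppose that all the vectors are admissible. If $x\in\mathcal T$ and $t(x)\ge4$, then $\|x\|\le R$. For $j=\lfloor t(x)\rfloor-2$ we also have
$$\langle x,v_j\rangle\ge\beta(1)-\tfrac3{20}\beta(1)-7r\ge\beta(1)/2. \tag{14}$$
Call $x$ *$k$-blind* if $\|x\|>R$, or if $\langle x,v_j\rangle<\beta(1)/2$ for all $j>k$.

Let $4\le k\le N-4$. By (14), a $k$-blind point is either outside $\mathcal T$ or has $t(x)<k+3$. In particular, it is not in $E$. The curve built from the first $k+4$ vectors coincides with $\gamma$ on $(-\infty,k+5]$, and the two cutoffs $\omega$ agree for $t\le k+3$. Hence $V$ and $V_{k+4}$ coincide near every point whose blocks $x,x_1,x_2$ are $k$-blind.

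Consider an auxiliary run in which the $i$th query is answered using $V_{4i+4}$. Regard the output as query $Q+1$. In this run, the $i$th query is independent of the vectors $v_j$ with $j>4i$. By (7) and a union bound, the following event fails with probability at most $CN^2e^{-cd}$: the vectors are admissible, and for every $i$ the three blocks of the $i$th query are $4i$-blind. Under the stated conditions on $d$ and $Q$, this probability is at most $1/20$.

On that event, induction on $i$ shows that the auxiliary run coincides with the actual run. By (13), all its points satisfy (12). □

**A uniformly nonsingular extension.** Let $n\ge20d$ and $0<\varepsilon\le1$. Fix a symmetric orthogonal matrix $\Sigma'$ of order $n-5d$ whose two eigenspaces both have dimension at least $n/3$. Let $U:\mathbb R^{5d}\to\mathbb R^{n-5d}$ be a linear isometry with $\Sigma'U=-U\Sigma$.

Let $K$ be an absolute constant with $K\ge1+\sup\|\nabla^2V\|$. For constants $R_0\ge1$ and $\varepsilon_1\in(0,1)$, put
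$$k(\rho)=K\chi\big(1+\varepsilon_1\ln(\rho/(2R_0))\big),\qquad k(0)=K.$$
Thus $k=K$ for $\rho\le2R_0$, and $k=0$ for $\rho\ge R_1:=2R_0e^{1/\varepsilon_1}$. Define
$$\Gamma(\xi,p,q)=k(\rho)\langle\xi,p\rangle+\chi(\rho/R_0)V(\xi),\qquad \rho=\|(\xi,p,q)\|,$$
$$g(\xi,w)=\tfrac12\langle\xi,\Sigma\xi\rangle+\tfrac12\langle w,\Sigma'w\rangle+\Gamma(\xi,U^Tw,\varepsilon w).$$

Our equation is given by the gradient $F(\xi,z)$ of the function $(\xi,z)\mapsto g(\xi,\varepsilon z)$. Writing $w=\varepsilon z$, we compare $F$ with the map
$$F_0(\xi,z)=\big(\Sigma\xi+\nabla_\xi\Gamma(\xi,0,\varepsilon w),\ \varepsilon\Sigma'w\big).$$
This map does not depend on $U$, and it can be computed from $V(\xi)$ and $\nabla V(\xi)$.

**Lemma 3.5.** *There are absolute constants $R_0,\varepsilon_1$ and $C_2\ge1$ for which the following statements hold.*

(a) *The singular values of $\nabla^2g$ lie in $[1/2,C_2]$. The Jacobian of $F$ is symmetric and $C_2$-Lipschitz, and its singular values lie in $[\varepsilon^2/2,C_2]$. Also $\|F(0)\|\le C_2$.*

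(b) *If $\|U^Tw\|\le\varepsilon^2\|w\|/R_1$, then $\|F(\xi,z)-F_0(\xi,z)\|\le C_2\varepsilon$.*

(c) *If $\xi$ satisfies (12), then $\|F_0(\xi,z)\|\ge\eta_0$ for every $z$.*

*Proof.* (a) We have $\rho|k'|+\rho^2|k''|\le CK\varepsilon_1$. So the terms of $\nabla^2\Gamma$ in which a derivative falls on a cutoff have total norm at most $C(K\varepsilon_1+1/R_0)$. Choose $R_0$ and $\varepsilon_1$ so that this is at most $1/4$. Then $\Gamma$ is tame.

The linear map $(\xi,w)\mapsto(\xi,U^Tw,\varepsilon w)$ has norm at most $\sqrt2$. Hence $\nabla^2g$ is within $1/2$ of
$$\mathcal H=\begin{pmatrix}\Sigma+\chi(\rho/R_0)\nabla^2V&kU^T\\ kU&\Sigma'\end{pmatrix}.$$
The subspace $\mathbb R^{5d}\times\operatorname{range}U$ is invariant under $\mathcal H$. On its orthogonal complement, $\mathcal H$ acts as $\Sigma'$. On the subspace itself, $\mathcal H$ is orthogonally equivalent to
$$\begin{pmatrix}\Sigma&kI\\ kI&-\Sigma\end{pmatrix}+\begin{pmatrix}\chi(\rho/R_0)\nabla^2V&0\\0&0\end{pmatrix}.$$
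The square of the first matrix is $(1+k^2)I$. The second matrix has norm at most $K-1$, and it vanishes unless $k=K$. Thus all singular values of $\mathcal H$ are at least $1$, and those of $\nabla^2g$ are at least $1/2$.

The Jacobian of $F$ equals $\operatorname{diag}(I,\varepsilon I)\,\nabla^2g\,\operatorname{diag}(I,\varepsilon I)$, which gives its lower bound. The upper bounds follow from the tameness of $\Gamma$.

(b) With the derivatives of $\Gamma$ evaluated at $(\xi,U^Tw,\varepsilon w)$, we have
$$F=\big(\Sigma\xi+\nabla_\xi\Gamma,\ \ \varepsilon\Sigma'w+\varepsilon U\nabla_p\Gamma+\varepsilon^2\nabla_q\Gamma\big).$$
If $\varepsilon\|w\|\ge R_1$, then $F=F_0$. Otherwise the hypothesis gives $\|U^Tw\|\le\varepsilon$, and so $\|F-F_0\|\le C(\|U^Tw\|+\varepsilon)\le C_2\varepsilon$.

(c) Let $\rho_0=\|(\xi,\varepsilon w)\|$. If $\rho_0\le R_0$, the first block of $F_0$ is $\Sigma\xi+\nabla V(\xi)$. Otherwise $\|F_0\|\ge\rho_0-C$, with $C$ independent of $R_0$. This is at least $1$ if $R_0$ is chosen large enough. □

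We can now prove the lower bound.

**Theorem 3.6.** *There are absolute constants $c,C>0$ with the following property. Suppose that $A\ge1$ and*
$$\kappa\ge CA^2,\qquad L\delta/m^2\ge CA^3,\qquad n\ge CA^4. \tag{15}$$
*For every randomized method that makes at most $\exp(cn/A^4)$ evaluations, there are maps $F$ and $\tilde F$ satisfying Assumption 1.1, with $F$ infinitely differentiable and $\|F(0)\|\le CA\delta$, such that the following holds. With probability at least $9/10$, every point evaluated or returned by the method satisfies*
$$\|F(x)\|>A\delta.$$

*Proof.* Take $\varepsilon=\eta_0/(3C_2A)$ and $d=\lfloor c_2n\varepsilon^4\rfloor$, where $c_2$ is a small absolute constant. By (15), $d$ is as large as we need. By the choice of $c$, the number $Q$ of evaluations satisfies the condition of Lemma 3.4.

Draw $V$ as in that lemma. Independently, draw $U$ by embedding each eigenspace of $\Sigma$ uniformly at random into the opposite eigenspace of $\Sigma'$. We first work with the unscaled map $F$ of Lemma 3.5. Define $\tilde F=F_0$ wherever $\|F-F_0\|\le C_2\varepsilon$, and $\tilde F=F$ elsewhere.

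Fix the random choices of the method, and run it with the answers $F_0$. By Lemmas 3.4 and 3.5(c), with probability at least $19/20$ all its points satisfy $\|F_0\|\ge\eta_0$. This run is independent of $U$.

For a fixed $w$, apply (7) to a $1/2$-net of the unit sphere of each eigenspace of $\Sigma$. These nets have at most $5^{3d}$ points. If $c_2$ is small enough, we obtain
$$\Pr\big(\|U^Tw\|>\varepsilon^2\|w\|/R_1\big)\le2\cdot5^{3d}\exp\Big(-\frac{n\varepsilon^4}{24R_1^2}\Big)\le2e^{-d}.$$
So Lemma 3.5(b) applies to all $Q+1$ points, except with probability at most $2(Q+1)e^{-d}\le1/20$.

When both events occur, the run coincides with the run on $\tilde F$, and all its points satisfy
$$\|F\|\ge\eta_0-C_2\varepsilon\ge\tfrac23\eta_0>A\,C_2\varepsilon.$$
By averaging, there is a fixed pair $(V,U)$ for which this happens with probability at least $9/10$ over the random choices of the method.

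Finally, replace $F(x)$ by $\alpha F(x/s)$, and likewise for $\tilde F$, where
$$\alpha=\frac{\delta}{C_2\varepsilon},\qquad s=\frac{\alpha\varepsilon^2}{2m}.$$
This scaling does not depend on $(V,U)$, so the preceding argument applies to the correspondingly scaled method. The error bound becomes $\delta$. The singular values of the Jacobian lie in $[m,\,2C_2m/\varepsilon^2]$, and its Lipschitz constant is at most $4C_2^2m^2/(\delta\varepsilon^3)$. By (15), these upper bounds are at most $M$ and $L$. Also $\|F(0)\|\le\delta/\varepsilon\le CA\delta$, and the residuals exceed $A\delta$. □

Theorems 2.3 and 3.6 together give the threshold.

**Corollary 3.7.** *Let $\mathcal P$ be any set of parameter values $(m,M,L,\delta)$, and consider the problems satisfying Assumption 1.1.*

(a) *If $\Lambda$ is bounded on $\mathcal P$, there is a constant $A$ such that Algorithm 2.1 reaches the residual $A\delta$ for every member of $\mathcal P$, with an evaluation bound independent of $n$.*

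(b) *If $\Lambda$ is unbounded on $\mathcal P$, then for every $A\ge1$ there is a member of $\mathcal P$ for which reaching the residual $A\delta$ with probability $1/2$ takes $2^{\Omega(n)}$ evaluations in the worst case.*

*Proof.* Part (a) follows from (6). For part (b), the inequality $\Lambda\ge1+CA^3$ implies the first two conditions in (15). □

When a good preconditioner is supplied, we can determine the exact order of the attainable residual.

**Corollary 3.8.** *Let Assumption 1.1 hold with $L=\infty$. Suppose that the method is given a symmetric positive definite matrix $B$, with condition number $\kappa_B$, such that the singular values of $B^{-1/2}J(x)B^{-1/2}$ lie in $[1,\kappa_0]$ for all $x$. Then the residual $120\kappa_0\sqrt{\kappa_B}\,\delta$ can be reached with an evaluation bound independent of $n$.*

*Conversely, let $\kappa_0$ and $\kappa_B$ exceed a suitable absolute constant, and let $n\ge C\kappa_B^2$. For suitable $B$, reaching the residual $c\sqrt{\kappa_B}\,\delta$ with probability $1/2$ takes $\exp(cn/\kappa_B^2)$ evaluations in the worst case.*

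*Proof.* Apply Theorem 2.3 to the map $y\mapsto B^{-1/2}F(B^{-1/2}y)$, whose error level is $\|B^{-1/2}\|\delta$. Multiplying the resulting residual by $\|B^{1/2}\|$ gives the first assertion.

For the second, take $\varepsilon=\kappa_B^{-1/2}$ in the proof of Theorem 3.6. By Lemma 3.5(a), a fixed multiple of $\operatorname{diag}(I,\varepsilon^2I)$ serves as $B$ for all the instances, with $\kappa_0=2C_2$. □

The construction also gives a bound for unbiased errors, by a device of Arjevani et al. [1].

**Corollary 3.9.** *Assume (15), and let $\varsigma\ge\delta$. Replace Assumption 1.1(c) by access to unbiased estimates of $F(x)$ with mean square error at most $\varsigma^2$. Then reaching the residual $A\delta$ with probability $1/2$ takes at least*
$$\min\big\{\varsigma^2/(10\delta^2),\ \exp(cn/A^4)\big\}$$
*evaluations in the worst case.*

*Proof.* Put $\pi=\delta^2/\varsigma^2$. At each query, independently return $\tilde F(x)+(F(x)-\tilde F(x))/\pi$ with probability $\pi$, and $\tilde F(x)$ otherwise. This estimate is unbiased and has mean square error at most $\varsigma^2$. With probability at least $9/10$, the first $1/(10\pi)$ answers are all values of $\tilde F$. Now apply Theorem 3.6. □

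In particular, for $L=\infty$, large $\kappa$ and sufficiently large $n$, a residual $\epsilon\le\varsigma$ requires $\Omega(\kappa\varsigma^2/\epsilon^2)$ samples.

## 4. Conclusions

For symmetric equations with a uniformly nonsingular Jacobian and worst-case evaluation errors, backward stability at a dimension-free cost is possible exactly when $\min\{\kappa,L\delta/m^2\}$ is bounded. The squared condition number that motivated [12] is therefore part of the indefinite nonlinear problem itself. No choice of quasi-Newton update removes it from the precision requirement.

Beyond the threshold, our bounds do not match in general. Up to constants, the best factor $A$ attainable at a dimension-free cost lies between
$$\min\{\kappa^{1/2},(L\delta/m^2)^{1/3}\}\qquad\text{and}\qquad\min\{\kappa,L\delta/m^2\}.$$
We have determined its exact order only in the preconditioned setting of Corollary 3.8, for fixed $\kappa_0$. The lower bound concerns the residual, and it does not decide whether a distance $O(\delta/m)$ from the solution is always attainable at a dimension-free cost. The constants in Algorithm 2.1 are conservative, and we make no claim about its practical speed.

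## REFERENCES

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program., 199 (2023), 165–214.

[2] K. Ball, An elementary introduction to modern convex geometry, in Flavors of Geometry, Cambridge University Press, 1997, 1–58.

[3] M. Bernasconi and M. Castiglioni, The complexity of min-max optimization with product constraints, arXiv:2602.04665, 2026.

[4] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, Min-max optimization requires exponentially many queries, arXiv:2605.13806, 2026.

[5] J. E. Dennis and H. F. Walker, Inaccuracy in quasi-Newton methods: local improvement theorems, Math. Programming Stud., 22 (1984), 70–85.

[6] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity, 5 (1989), 379–416.

[7] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, SIAM J. Numer. Anal., 37 (1999), 152–172.

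[8] A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, in Proc. 57th IEEE Symposium on Foundations of Computer Science, 2016, 258–265.

[9] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

[10] F. Tisseur, Newton's method in floating point arithmetic and iterative refinement of generalized eigenvalue problems, SIAM J. Matrix Anal. Appl., 22 (2001), 1038–1057.

[11] H. Woźniakowski, Numerical stability for solving nonlinear equations, Numer. Math., 27 (1977), 373–390.

[12] W. Zhou, A globally convergent BFGS method for symmetric nonlinear equations, J. Ind. Manag. Optim., 18 (2022), 1295–1303.
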